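# A Short Proof of the Asymptotic Normality of Discrete Fourier Transforms for Strongly Mixing Spatial Data

Claude

*Autonomous unpublished manuscript*

Running Head: Spatial DFTs by Halving

## ABSTRACT

Bandyopadhyay and Lahiri (2009) derived Gaussian limits for the discrete Fourier transforms (DFTs) of a stationary random field observed on a lattice or at random sites, under pure and mixed increasing domain asymptotics. Their proofs quote a separate central limit theorem for each of these four settings. Here one short proof is given for all four, under their moment, strong mixing and design conditions, and no central limit theorem is quoted. Normality is obtained by halving a box repeatedly, and all covariances come from one lemma on sums over pairs of sites. The result covers asymptotically distant, asymptotically close and vanishing frequencies, with or without mean correction. For a lattice of fixed spacing, the limiting frequencies must lie inside the principal band, as in the original. Some of the original covariance formulas need correction, and they are proved in corrected form.

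AMS (2000) subject classification: Primary 62M30, Secondary 60F05, 62E20.

Keywords and phrases: Central limit theorem, DFT, Dyadic recursion, Random field, Stochastic design, Strong mixing.

## 1 Introduction

Frequency domain methods for time series rely on the fact that DFTs at well separated frequencies behave like independent Gaussian variables (cf. Lahiri (2003b)). For spatial data, the corresponding statement depends on how the sites are placed and on how the sample grows. The sites may form a lattice, or they may be drawn from a density. Their number may be proportional to the volume of the sampling region, which is the *pure increasing domain* (PID) structure, or it may grow faster, which is the *mixed increasing domain* (MID) structure.

Bandyopadhyay and Lahiri (2009), cited below as BL, found the joint limit law of finitely many DFTs in all four settings. Their result is stated in nine parts, Theorems 3.1–3.5 and 4.1–4.4, which will be called BL-3.1, BL-3.2, and so on. The covariances are computed there case by case. Normality is taken from four central limit theorems for weighted sums, whose proofs are the subject of Lahiri (2003a).

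Later results on spatial DFTs use different hypotheses. Deb, Pourahmadi and Wu (2017) work with functional dependence measures, Peligrad and Zhang (2019) treat almost every frequency for lattice fields adapted to commuting filtrations, and Yang and Guan (2024) consider point processes. The short proof of the central limit theorem by Bolthausen (1982) assumes mixing between a point and an unbounded set, which BL do not assume for $d\ge2$.

In this paper, the nine parts are combined into one theorem, which is proved from two lemmas.

(i) *Normality* (Lemma 5.1). Remove a thin slab from the middle of a box. The error of the Gaussian approximation for the box is at most the sum of the errors for the two halves, plus a small multiple of the relative volume of the box. Repeat until Taylor's formula applies. Only the variance and the maximum of a truncated box sum are used, so no fourth moment inequality for mixing fields is needed. The shape of the region and the type of design play no role.

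(ii) *Covariances* (Lemma 5.2). Every second moment of the complex DFTs is a sum over pairs of sites. In all four settings this sum reduces to the same integral. The same lemma controls the truncation error.

Mean correction is then handled by adding the frequency zero to the list. Beyond elementary probability and Fourier analysis, the proof quotes only the standard covariance inequalities for strong mixing and Burkholder's inequality.

The ingredients have precedents. Doubling arguments for mixing sums go back to Ibragimov (1962). The closest relatives of (i) are the dyadic recursions for Laplace transforms of one-parameter processes in Merlevède, Peligrad and Rio (2009, Lemma 10), who also remove middle intervals, and in Tsirelson (2016). Here the recursion is applied to the error in the characteristic function, with mixing coefficients that decay polynomially in distance and may grow with volume. Spreading a lattice point over its cell is the device of BL's Lemma 6.2(b). The martingale decomposition used for random sites goes back to Yurinskii (1974). Truncation, logarithmic bounds on local counts and the Borel–Cantelli treatment of conditional variances are standard for stochastic designs (cf. Lahiri (2003a)).

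Section 2 sets out the framework, and Section 3 states the theorem. Section 4 recovers the results of BL and lists the places where their printed statements must be amended. Section 5 contains the proof.

## 2 Theoretical Framework

Write $\iota=\sqrt{-1}$, $|A|$ for the volume of $A\subset\mathbb R^d$, and $\|x\|$ for the maximum norm of $x\in\mathbb R^d$. For an integrable function $g$, let $\widehat g(z)=\int e^{\iota z'x}g(x)\,dx$ and $\widehat g(\infty)=0$. By the Riemann–Lebesgue lemma, $\widehat g$ is continuous on the one-point compactification $\mathbb R^d\cup\{\infty\}$. Limits are taken as $n\to\infty$, and the index $n$ is often suppressed.

### 2.1 Sampling region and sampling designs

Let $\mathcal D_0\subset(-1/2,1/2]^d$ have positive volume and a boundary of volume zero. The field is observed at sites $s_1,\dots,s_N\in\lambda\mathcal D_0$, where $\lambda=\lambda_n\to\infty$. Two designs are considered.

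*Lattice design.* Let $\Delta=\mathrm{diag}(\delta_1,\dots,\delta_d)$ with all $\delta_k>0$. The sites are the points of $\lambda\mathcal D_0\cap\eta\Delta\mathbb Z^d$, where $\eta\equiv1$ under PID and $\eta=\eta_n\downarrow0$ under MID. For this design, let $f$ be the uniform density on $\mathcal D_0$ and put $\beta=0$. The open principal band is
$$\Pi^0_\Delta=\Delta^{-1}(-\pi,\pi)^d .$$

*Stochastic design.* Here $N=n$ and $s_i=\lambda X_i$. The $X_i$ are iid, independent of the field, and have a density $f$ on $\mathcal D_0$ with $\int f^2<\infty$. (This integral is the constant $K$ in the limits of BL.) It is assumed that
$$n/\lambda^d\to c_*\in(0,\infty]\quad\text{and}\quad \log n=O(\log\lambda). \tag{2.1}$$
The structure is PID if $c_*<\infty$ and MID otherwise. Put $\beta=1/c_*$. Distributions of DFTs are conditional on the sequence $\{X_i\}$, whose law is denoted by $P_{\mathbf X}$.

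### 2.2 Regularity conditions on the random field

Let $\{Z(s):s\in\mathbb R^d\}$ be real valued and second-order stationary, with mean zero and a continuous autocovariance function $\rho$. For $B_1,B_2\subset\mathbb R^d$, let
$$\alpha(B_1,B_2)=\sup|P(A_1\cap A_2)-P(A_1)P(A_2)|,$$
where $A_k$ ranges over the $\sigma$-field generated by $\{Z(s):s\in B_k\}$. A *box* is a product of bounded intervals. Suppose that, with $\gamma_1$ nonincreasing,
$$\alpha(B_1,B_2)\le\gamma_1(t)\gamma_2(b)$$
whenever $B_1,B_2$ are boxes of volume at most $b$ at $\ell^1$-distance at least $t$.

ASSUMPTIONS

(C.1) For some $\tau>0$, $\ \sup_sE|Z(s)|^{2+\tau}<\infty$ and $\int_1^\infty t^{d-1}\gamma_1(t)^{\tau/(2+\tau)}dt<\infty$.

(C.2) For some $\kappa\in[0,2/\tau)$, $\ \sup_{b\ge1}b^{-\kappa}\gamma_2(b)<\infty$.

These conditions hold in the setting of BL. Their (A.1) gives (C.1), and their spectral representation (2.3) makes $\rho$ continuous. They take $\gamma_2$ bounded if $d=1$. For $d\ge2$, their (A.2) has $\kappa=2/3$ if $\tau\le2$ and $\kappa=2/[3(\tau-1)]$ if $\tau>2$, and both values are less than $2/\tau$. Their boundary condition implies $|\partial\mathcal D_0|=0$. Their (A.4), with $n/\lambda_n$ read as $n/\lambda_n^d$ in agreement with their Section 2.3, gives (2.1). Their (A.3) is not needed.

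## 3 Results under both designs

### 3.1 Definition of the DFTs

One scaling serves in all four settings. Define
$$d_n(\omega)=C_n(\omega)+\iota S_n(\omega)=\lambda^{d/2}N^{-1}\sum_{i=1}^NZ(s_i)e^{\iota\omega's_i},\qquad\omega\in\mathbb R^d,$$
where $C_n$ and $S_n$ are the cosine and sine transforms. The mean-corrected DFT $\tilde d_n(\omega)$ is obtained by replacing $Z(s_i)$ with $Z(s_i)-N^{-1}\sum_jZ(s_j)$.

In the lattice PID case, let $m$ be the measure with mass $\det\Delta$ at each point of $\Delta\mathbb Z^d$. In the other three cases, let $m$ be Lebesgue measure. Put
$$\psi_*(\omega)=(2\pi)^{-d}\int\rho(h)e^{\iota\omega'h}\,m(dh).$$
By Fourier inversion, $\psi_*$ is the folded spectral density $\psi_\Delta$ in the lattice PID case, and the spectral density $\psi$ otherwise. All limiting covariances are given by the function
$$\Gamma(z,\omega)=\beta\rho(0)\widehat f(z)+(2\pi)^d\psi_*(\omega)\widehat{f^2}(z),\qquad z\in\mathbb R^d\cup\{\infty\}. \tag{3.1}$$
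Note that $\Gamma(\infty,\omega)=0$.

### 3.2 Asymptotic joint distribution

**Theorem 3.1.** *Suppose that (C.1) and (C.2) hold and that the sites follow one of the designs of Section 2.1. For $j=1,\dots,r$, let $\omega_{jn}\to\omega_j\in\mathbb R^d$, with $\omega_j\in\Pi_\Delta^0$ in the lattice PID case. Suppose that*
$$\lambda(\omega_{jn}\pm\omega_{kn})\to z_{jk}^\pm\in\mathbb R^d\cup\{\infty\}\quad\text{for all }1\le j,k\le r.$$
*Then the following hold, a.s. $(P_{\mathbf X})$ under the stochastic design.*

*(a) The vector $(d_n(\omega_{jn}))_{j\le r}$ converges in distribution to a vector $(G_j)_{j\le r}$ whose real and imaginary parts are jointly Gaussian with mean zero, and*
$$EG_jG_k=\Gamma(z_{jk}^+,\omega_j),\qquad EG_j\overline{G_k}=\Gamma(z_{jk}^-,\omega_j). \tag{3.2}$$

*(b) Let $y_j=\lim\lambda\omega_{jn}=z_{jj}^+/2$. Let $(G_0,\dots,G_r)$ be the limit in (a) when the frequency $\omega_{0n}\equiv0$ is added to the list. Then*
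$$(\tilde d_n(\omega_{jn}))_{1\le j\le r}\xrightarrow{d}\big(G_j-\widehat f(y_j)G_0\big)_{1\le j\le r}.$$

The $\omega_{jn}$ need not be Fourier frequencies. The limits $z_{jk}^\pm$ always exist along a subsequence.

To pass to cosine and sine transforms, write $G_j=C_j+\iota S_j$ and $\Gamma^\pm=\Gamma(z_{jk}^\pm,\omega_j)$. Then (3.2) is equivalent to
$$\begin{pmatrix}EC_jC_k&EC_jS_k\\ ES_jC_k&ES_jS_k\end{pmatrix}
=\frac12\begin{pmatrix}\mathrm{Re}(\Gamma^-+\Gamma^+)&\mathrm{Im}(\Gamma^+-\Gamma^-)\\ \mathrm{Im}(\Gamma^++\Gamma^-)&\mathrm{Re}(\Gamma^--\Gamma^+)\end{pmatrix}. \tag{3.3}$$
In particular, $G_j$ and $G_k$ are independent if and only if $\Gamma^+=\Gamma^-=0$.

## 4 Some implications of the main result

### 4.1 The theorems of BL

Under the stochastic design, $d_n$ is the DFT of BL. In their notation, $\rho(0)=I_\psi$, $\widehat f=K_1+\iota K_2$ and $\widehat{f^2}=K_3+\iota K_4$.

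Under the lattice design, their limit theorems concern $(\eta^dN/\lambda^d)^{1/2}d_n$. Since $\eta^dN/\lambda^d\to|\mathcal D_0|/\det\Delta$ and $f^2=f/|\mathcal D_0|$, this rescaling turns $\Gamma(z,\omega)$ into
$$2c_0\,\psi_*(\omega)\,[\phi_1(\Delta z)+\iota\phi_2(\Delta z)],\qquad c_0=\frac{(2\pi)^d}{2\det\Delta}.$$
Here $\phi_1+\iota\phi_2$ is the characteristic function of the uniform law on $\Delta^{-1}\mathcal D_0$. With this convention, the covariance matrix $\Sigma$ of $(C_1,S_1,\dots,C_r,S_r)$ is read off from (3.3) in each case.

(i) *Asymptotically distant frequencies.* Suppose that all the $z_{jk}^\pm$ are infinite, except for $z_{jj}^-=0$. Then $\Sigma$ is block diagonal with blocks $\frac12\Gamma(0,\omega_j)I_2$. This gives BL-3.1, 3.5 and 4.1, and part (a) of BL-3.2, 3.3, 4.2 and 4.3.

(ii) *Asymptotically close frequencies.* Let $r=2$, let $z_{12}^-=z$ be finite, and let all the $z_{jk}^+$ be infinite. With $2A_1=\Gamma(0,\omega_1)$ and $2(A_2+\iota A_3)=\Gamma(-z,\omega_1)$,
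$$\Sigma=\begin{bmatrix}A_1&0&A_2&A_3\\0&A_1&-A_3&A_2\\A_2&-A_3&A_1&0\\A_3&A_2&0&A_1\end{bmatrix}.$$
This gives part (b) of BL-3.2, 3.3, 4.2 and 4.3. Their dual statements follow on replacing $\omega_{2n}$ by $-\omega_{2n}$.

(iii) *Asymptotically symmetrically close frequencies.* If $y_1$ and $y_2$ are finite, then (3.3) holds with $\Gamma^\pm=\Gamma(y_j\pm y_k,0)$. This gives part (c) of BL-3.3 and 4.3.

(iv) *Mean-corrected DFTs.* Let $p\in\mathbb R^{2r}$ list the real and imaginary parts of the $\widehat f(y_j)$, and let $v$ list those of the $\Gamma(y_j,0)=EG_jG_0$. The limit in Theorem 3.1(b) has covariance matrix
$$\tilde\Sigma=\Sigma-pv'-vp'+\Gamma(0,0)\,pp'. \tag{4.1}$$
If all $\omega_j\ne0$, then $p=v=0$ and mean correction has no effect. If $f$ is uniform, then $v=\Gamma(0,0)p$ and $\tilde\Sigma=\Sigma-\Gamma(0,0)pp'$. This gives BL-3.4 and 4.4.

### 4.2 Amendments to the printed statements

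In the following places, the statement in the authors' manuscript of BL differs from Section 4.1. It is the amended statement that is proved here.

1. BL-3.3(a) and 4.3(a) need the condition $\lambda\|\omega_{jn}\|\to\infty$ for $j=1,2$. Their hypotheses allow a finite $y_1$, in which case $EC_1^2=\frac12[\Gamma(0,0)+\mathrm{Re}\,\Gamma(2y_1,0)]$. Theorem 3.1 covers this case too, and the two DFTs remain asymptotically independent.

2. In case (ii), BL evaluate $A_3$ at $z$ instead of $-z$, which reverses its sign. The sign above agrees with $2\cos x\sin y=\sin(x+y)-\sin(x-y)$.

3. The entries $(1,4)$, $(2,3)$ and $(2,4)$ in BL-3.3(c) should be those of (3.3). The off-diagonal entries in BL-4.3(c) should be halved. Indeed, for $\omega_{1n}=\omega_{2n}$, the printed $\Sigma_{13}$ equals $2\Sigma_{11}$, although the two must coincide.

4. In BL-3.4(c) and 4.4(c), the diagonal of the correction $\Sigma_0$ should be doubled. For example, the mean-corrected cosine transform must have limiting variance zero when $y_1=0$. For nonuniform $f$, the full formula (4.1) is required.

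5. In BL-3.5, the condition $\mathbf k_{jn}\to\omega_j$ should read $\omega_{jn}\to\omega_j$.

## 5 Proofs of the results from Section 3

### 5.1 Preliminaries

Let $C$ denote constants that do not depend on $n$ or on the box under consideration, and let $\|\cdot\|_p$ denote the $L^p$ norm. The following inequalities are quoted from Hall and Heyde (1980, Theorem A.5 and Corollary A.2). If real variables $U,V$ are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$, then
$$|\mathrm{cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty,\qquad|\mathrm{cov}(U,V)|\le8\alpha^{\tau/(2+\tau)}\|U\|_{2+\tau}\|V\|_{2+\tau}. \tag{5.1}$$
Also, for martingale differences $\xi_k$ and $p\ge2$, Burkholder's inequality (their Theorem 2.10) and Minkowski's inequality give
$$\Big\|\sum_k\xi_k\Big\|_p^2\le C(p)\sum_k\|\xi_k\|_p^2. \tag{5.2}$$

Let $R(h)=1$ for $\|h\|\le1$, and $R(h)=\min\{1,\gamma_1(\|h\|)^{\tau/(2+\tau)}\}$ otherwise. Then $R$ is nonincreasing in $\|h\|$ and, by (C.1), integrable. By (5.1), for every Borel function $\varphi$ with $|\varphi(x)|\le|x|$,
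$$|\mathrm{cov}(\varphi(Z(s)),\varphi(Z(t)))|\le CR(s-t), \tag{5.3}$$
where $C$ does not depend on $\varphi$. In particular, $|\rho|\le CR$. Since $\gamma_1$ is monotone, (C.1) also gives
$$\gamma_1(t)\le Ct^{-d(1+2/\tau)},\qquad t\ge1. \tag{5.4}$$
Finally, put
$$a=\lambda^d/N,\qquad L_i=a\sum_{j=1}^NR(s_i-s_j),\qquad H_n(u)=N^{-1}\sum_{j=1}^Ne^{\iota u's_j}.$$
The number $L_i$ measures how crowded the design is near $s_i$. The first lemma uses nothing else about the design.

**Lemma 5.1.** *Assume (C.1) and (C.2). Let $s_1,\dots,s_N$ be nonrandom points of $Q=(-\lambda/2,\lambda/2]^d$, and let $a=a_n$ be any positive number for which $\max_iL_i\le C\log\lambda$. Let $Y_i=Y_{in}$ be a real function of $Z(s_i)$ such that*
$$EY_i=0,\qquad|Y_i|\le C\log\lambda,\qquad|EY_iY_j|\le CR(s_i-s_j).$$
*Then $W=a\lambda^{-d/2}\sum_iY_i$ satisfies $Ee^{\iota W}-e^{-EW^2/2}\to0$.*

**Proof.** For a bounded variable $U$ with mean zero, let $\mathcal E(U)=|Ee^{\iota U}-e^{-EU^2/2}|$. If $U,V$ are two such variables and $\alpha$ is as in (5.1), then
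$$\mathcal E(U)\le E|U|^3, \tag{5.5}$$
$$\mathcal E(U+V)\le\mathcal E(U)+2\|U\|_2\|V\|_2+\|V\|_2^2, \tag{5.6}$$
$$\mathcal E(U+V)\le\mathcal E(U)+\mathcal E(V)+\alpha\,(16+4\|U\|_\infty\|V\|_\infty). \tag{5.7}$$

For (5.5), the two terms in $\mathcal E(U)$ differ from $1-EU^2/2$ by at most $E|U|^3/6$ and $\|U\|_2^3/4$, respectively. For (5.6), take expectations in
$$e^{\iota(U+V)}-e^{\iota U}=e^{\iota U}(e^{\iota V}-1-\iota V)+\iota V(e^{\iota U}-1)+\iota V.$$
Thus adding $V$ changes the first term of $\mathcal E$ by at most $EV^2/2+E|UV|$. The same bound holds for the second term, because $e^{-x}$ is 1-Lipschitz on $[0,\infty)$. For (5.7), note that by (5.1), factorizing the two terms of $\mathcal E(U+V)$ costs at most $16\alpha$ and $|EUV|\le4\alpha\|U\|_\infty\|V\|_\infty$, respectively. All four factors have modulus at most one, so the two products differ by at most $\mathcal E(U)+\mathcal E(V)$.

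*Sums over boxes.* Put $W_B=a\lambda^{-d/2}\sum_{s_i\in B}Y_i$ and $\Lambda=(\log\lambda)^2$. A unit cube contains at most $a^{-1}\max_iL_i$ sites. A box $B$ with all sides at least 1 is covered by at most $2^d|B|$ unit cubes. Hence, for such a box,
$$|W_B|\le C\Lambda\lambda^{-d/2}|B|,\qquad EW_B^2\le Ca\lambda^{-d}\sum_{s_i\in B}L_i\le C\Lambda\lambda^{-d}|B|. \tag{5.8}$$

*Halving.* Since $\kappa<2/\tau$, one can fix $\nu\in(0,1/4)$ so small that
$$\nu\,[3+d(1+2/\tau)]\le(2/\tau-\kappa)(d/2-\nu). \tag{5.9}$$
Let $\theta=\lambda^{-\nu}$, and take $n$ so large that $\theta\le1/3$. Call a box *small* if $|B|\le\theta\lambda^{d/2}$.

Start with $Q$. If a box $B$ is not small, cut it across its longest side, of length $\ell$, into a middle slab $B_0$ of width $\theta\ell$ and two congruent boxes $B_1,B_2$. Then repeat with $B_1$ and $B_2$. By induction, the sides of $B$, $B_1$ and $B_2$ lie in $[\ell/3,\ell]$. Also $\theta\ell\ge\theta|B|^{1/d}\ge\theta^2\lambda^{1/2}\ge1$. So (5.8) applies to every box and slab that occurs.

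If $B$ is small, then (5.5) and (5.8) give
$$\mathcal E(W_B)\le\|W_B\|_\infty EW_B^2\le C\Lambda^2\theta\,\lambda^{-d}|B|. \tag{5.10}$$
If $B$ is not small, then (5.4), (C.2) and (5.9) give
$$\alpha(B_1,B_2)\le C(\theta^d|B|)^{-(1+2/\tau)}|B|^\kappa\le C\theta^3/|B|.$$
In this case $1\le\theta^{-2}\lambda^{-d}|B|^2$, so that
$$16+4\|W_{B_1}\|_\infty\|W_{B_2}\|_\infty\le C\Lambda^2\theta^{-2}\lambda^{-d}|B|^2.$$
Now remove $W_{B_0}$ by (5.6), using $|B_0|=\theta|B|$, and separate $W_{B_1}$ from $W_{B_2}$ by (5.7). This yields
$$\mathcal E(W_B)\le\mathcal E(W_{B_1})+\mathcal E(W_{B_2})+C\Lambda^2\theta^{1/2}\lambda^{-d}|B|. \tag{5.11}$$

Each cut reduces the volume of a box by at least one half, so there are at most $C\log\lambda$ generations. The boxes of one generation are disjoint, so their volumes add up to at most $\lambda^d$. Summing (5.10) and (5.11) over all boxes gives
$$\mathcal E(W)=\mathcal E(W_Q)\le C\Lambda^2\theta^{1/2}\log\lambda\to0.\qquad\square$$

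**Lemma 5.2.** *Consider a design of Section 2.1 with $f$ bounded. Let $u_n\to u\in\mathbb R^d$, with $u/2\in\Pi_\Delta^0$ in the lattice PID case. Let $g_n$ be complex Borel functions with $|g_n|\le CR$ that converge, uniformly on compact sets, to a continuous function $g$. Put*
$$T_n=\lambda^dN^{-2}\sum_{i,j=1}^Ng_n(s_i-s_j)\,e^{\iota u_n's_j}.$$
*Then the following hold, a.s. $(P_{\mathbf X})$ under the stochastic design:*

*(a) $\max_iL_i=O(\log\lambda)$;*

*(b) $H_n(u_n)=\widehat f(\lambda u_n)+o(1)$;*

*(c) $T_n=\beta g(0)\widehat f(\lambda u_n)+\widehat{f^2}(\lambda u_n)\int g\,dm+o(1)$.*

**Proof.** Both designs lead to the integral
$$F_n(h)=\int e^{\iota\lambda u_n'x}f_n(x)f_n(x+h/\lambda)\,dx,$$
where $f_n$ is a sequence converging to $f$ in $L^2$. By the Cauchy–Schwarz inequality and the continuity of translations in $L^2$,
$$\sup_h|F_n(h)|\le C,\qquad F_n(h_n)=\widehat{f^2}(\lambda u_n)+o(1)\ \text{ for every bounded sequence }\{h_n\}. \tag{5.12}$$

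*Lattice design.* Let $\mathcal U=\eta\Delta[0,1)^d$, and let $[x]$ be the lattice point with $x\in[x]+\mathcal U$. Spread each site over its cell by setting
$$f_n(x)=(a/|\mathcal U|)\,\mathbf 1\{[\lambda x]\in\lambda\mathcal D_0\}.$$
This is a probability density. The indicators vanish outside a fixed bounded set and converge to $\mathbf 1_{\mathcal D_0}$ off $\partial\mathcal D_0$. Hence $|\mathcal U|/a\to|\mathcal D_0|$, and $f_n\to f$ in $L^1$ and in $L^2$.

Since $\|[h]-h\|\le C$ and $R$ is radially nonincreasing, the functions $R([h])$ have a common integrable majorant. Therefore $L_i\le(a/|\mathcal U|)\int R([h])\,dh\le C$, which proves (a).

Let $\chi_n=|\mathcal U|^{-1}\int_{\mathcal U}e^{\iota u_n'x}dx$. Integrating cell by cell, and then using (5.12) and dominated convergence, one gets
$$\chi_nH_n(u_n)=\widehat{f_n}(\lambda u_n)=\widehat f(\lambda u_n)+o(1),$$
$$\chi_nT_n=\int g_n([h])F_n([h])\,dh=\widehat{f^2}(\lambda u_n)\int g\,dm+o(1).$$
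It remains to delete the factor $\chi_n$. If $u=0$, then $\chi_n\to1$. If $u\ne0$, both right sides tend to zero by the Riemann–Lebesgue lemma, so it suffices that $\chi_n$ stays away from zero. This holds because $|\chi_n|=\prod_k|\sin t_k/t_k|$, where the coordinates $t_k$ of $\eta\Delta u_n/2$ have limits in $(-\pi,\pi)$. This proves (b) and (c).

*Stochastic design.* Here expectations refer to $P_{\mathbf X}$, and $a\to\beta$. Given $X_1$, the variable $L_1-a$ is a sum of $n-1$ independent terms. Each lies in $[0,a]$ and has mean at most $a\lambda^{-d}\|f\|_\infty\int R\le C/n$. Hence
$$Ee^{L_1}\le e^a(1+C/n)^{n-1}\le C. \tag{5.13}$$
Thus $P_{\mathbf X}(\max_iL_i>3\log n)\le Cn^{-2}$, and (a) follows from the Borel–Cantelli lemma and (2.1).

Next, $H_n(u_n)$ is an average of bounded iid variables with mean $\widehat f(\lambda u_n)$. Its fourth central moment is $O(n^{-2})$, which gives (b). This step does not use the boundedness of $f$.

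For (c), take $f_n=f$. Separating the terms with $i=j$ gives
$$ET_n=a\,g_n(0)\widehat f(\lambda u_n)+(1-n^{-1})\int g_n(h)F_n(h)\,dh. \tag{5.14}$$
By (5.12) and dominated convergence, this has the form asserted in (c).

Write $T_n-ET_n=\sum_k\xi_k$, where $\xi_k=E(T_n|X_1,\dots,X_k)-E(T_n|X_1,\dots,X_{k-1})$. Only the terms of $T_n$ with $i=k$ or $j=k$ contribute to $\xi_k$, and their moduli add up to at most $CL_k/n$. By (5.2),
$$\|T_n-ET_n\|_p\le C(p)\,n^{-1/2}\|L_1\|_p,\qquad p\ge2. \tag{5.15}$$
With (5.13), this gives $E|T_n-ET_n|^4=O(n^{-2})$. Hence $T_n-ET_n\to0$ a.s. $\square$

### 5.2 Proof of Theorem 3.1

Suppose first that $f$ is bounded. Lemma 5.2 will be applied to finitely many sequences $(g_n,u_n)$. Under the stochastic design, fix a realization of $\{X_i\}$ for which all these applications are valid.

*Covariances.* Take $g_n(h)=\rho(h)e^{\iota\omega_{jn}'h}$ and $u_n=\omega_{jn}\pm\omega_{kn}$. In the lattice PID case, $u/2\in\Pi^0_\Delta$ because the band is convex and symmetric. By Lemma 5.2(c),
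$$E\,d_n(\omega_{jn})\,d_n(\pm\omega_{kn})=T_n\to\Gamma(z_{jk}^\pm,\omega_j).$$
Since $d_n(-\omega)=\overline{d_n(\omega)}$, the covariance matrix of $V_n=(C_n(\omega_{1n}),S_n(\omega_{1n}),\dots,C_n(\omega_{rn}),S_n(\omega_{rn}))'$ converges to the matrix $\Sigma$ given by (3.3).

*Normality.* Fix $t\in\mathbb R^{2r}$. Then $t'V_n=a\lambda^{-d/2}\sum_iw_iZ(s_i)$, with real weights satisfying $|w_i|\le C$. Let $Y_i$ be $w_iZ(s_i)\mathbf 1\{|Z(s_i)|\le\log\lambda\}$ minus its mean, and define $W$ as in Lemma 5.1.

By (C.1), the discarded variables $Z(s_i)\mathbf 1\{|Z(s_i)|>\log\lambda\}$ have second moments at most $C(\log\lambda)^{-\tau}$. Together with (5.3), this gives
$$E(t'V_n-W)^2\le C\lambda^dN^{-2}\sum_{i,j}\min\{R(s_i-s_j),(\log\lambda)^{-\tau}\}.$$
The right side tends to zero by Lemma 5.2(c) with $u_n=0$ and $g=0$. In particular, $EW^2\to t'\Sigma t$. The hypotheses of Lemma 5.1 hold by (5.3) and Lemma 5.2(a). Therefore $Ee^{\iota t'V_n}\to e^{-t'\Sigma t/2}$ for every $t$, which proves (a).

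*Mean correction.* The list enlarged by $\omega_{0n}\equiv0$ satisfies the hypotheses of (a), with $z_{j0}^\pm=y_j$. Moreover,
$$\tilde d_n(\omega_{jn})=d_n(\omega_{jn})-H_n(\omega_{jn})\,d_n(0),$$
and $H_n(\omega_{jn})\to\widehat f(y_j)$ by Lemma 5.2(b). Part (b) follows from Slutsky's theorem. This completes the proof for bounded $f$.

### 5.3 Unbounded sampling densities

Section 5.2 covers all lattice designs and all densities that are continuous on the closure of $\mathcal D_0$. BL ask for continuity only on $\mathcal D_0$, which may be open. The following truncation extends the proof to every $f\in L^2$. Only part (a) needs attention, since Lemma 5.2(b) holds for every density.

For $M\in\mathbb N$, let $d_n^M$ be $d_n$ with the sites satisfying $f(X_i)>M$ deleted, keeping $a=\lambda^d/n$. The proof of (a) applies to the remaining sites, with the bounded function $f\mathbf 1\{f\le M\}$ in place of $f$. The resulting covariances tend to (3.2) as $M\to\infty$. By (5.3), the conditional second moment of $d_n(\omega)-d_n^M(\omega)$ is at most $CJ(n,\lambda_n)$, where
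$$J(n,\lambda)=\lambda^dn^{-2}\sum_{i,j\le n}R(\lambda(X_i-X_j))\,\mathbf 1\{f(X_i)>M,\ f(X_j)>M\}.$$
It therefore suffices to show that, with $C$ independent of $M$,
$$\limsup_nJ(n,\lambda_n)\le C\epsilon_M\ \text{ a.s.},\qquad\epsilon_M=\int_{\{f>M\}}(f+f^2). \tag{5.16}$$
Indeed, $\epsilon_M\to0$, so (a) then follows on letting first $n$ and then $M$ tend to infinity in the characteristic functions.

Consider any pair $(n,\lambda)$ with $1\le\lambda^d\le Cn$. The computation in (5.14) gives $EJ(n,\lambda)\le C\epsilon_M$. Let $q(x)=\lambda^d\int R(\lambda(x-y))f(y)\,dy$. By the Cauchy–Schwarz inequality, $q\le C\lambda^{d/2}\le Cn^{1/2}$ and $Eq(X_1)\le C$. Given $X_1$, the variable $L_1-a$ has mean at most $q(X_1)$ and variance at most $aq(X_1)$. Hence $EL_1^2\le Cn^{1/2}$. The argument for (5.15), with $p=2$, now gives
$$\mathrm{var}\,J(n,\lambda)\le Cn^{-1/2}.$$

For each $k$, only $O(k)$ of the pairs under consideration have the form $(2^k,2^l)$ with $l$ an integer. Since $\sum_kk2^{-k/2}<\infty$, it follows that $J-EJ\to0$ a.s. along these dyadic pairs. Finally, $R$ is radially nonincreasing, so
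$$J(n,\lambda)\le2^{d+2}J(2^k,2^l)\quad\text{for }2^{k-1}<n\le2^k,\ \ 2^l\le\lambda<2^{l+1}.$$
This proves (5.16) and completes the proof of Theorem 3.1. $\square$
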